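# On restoring band-limited signals with a data-driven sampling rate: two stages attain the asymptotic minimax risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A band-limited signal is to be restored on the whole real line from $n$ noisy samples whose instants may be chosen freely. The best sampling rate depends on the decay of the signal, which is unknown when sampling starts. We propose a two-stage scheme in which a pilot of $o(n)$ samples selects the reconstruction filter and the density of the remaining samples. The scheme is not given the decay, the bandwidth or the noise variance.

For i.i.d. noise of finite positive variance, its mean integrated squared error is asymptotically bounded by an explicit water-filling expression. This holds for every bandwidth and every bound on the tail energy that decreases to zero and admits a nonzero signal. For Gaussian noise the expression is the exact asymptotic minimax risk over all sequential schemes, including those that know the class and the variance.

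One stage is not enough. For Gaussian noise and power-type tails, a design fixed in advance loses a logarithmic factor at most exponents. A uniform grid loses a power of $n$ at one of any two exponents.

**Keywords:** band-limited signals, noisy data, sampling rate, sequential design, oracle inequality, minimax risk, adaptation.

## 1. Introduction and Preliminaries

Let $BL(\Omega)$ be the space of real square integrable signals whose Fourier transform vanishes outside $[-\Omega,\Omega]$. The cardinal series recovers such a signal from infinitely many exact samples. Suppose instead that we have only

$$y_j=f(t_j)+z_j,\qquad j=1,\dots,n, \tag{1.1}$$

where the $z_j$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. An estimate $\hat f$ is judged by

$$\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2,$$

where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. We write $\operatorname{sinc}x=(\sin x)/x$, and $P_W$ for the orthogonal projection onto $BL(W)$.

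Pawlak and Rafajłowicz [1] studied this problem on a uniform grid of step $\tau$, using a cardinal series truncated at a point $N$. Under conditions on the spectrum which force $f(t)=O(|t|^{-r-1})$, they obtained the rate $n^{-(2r+1)/(2r+3)}$. Their best $\tau$ and $N$ depend on $r$, the energy, the bandwidth and $\sigma^2$. They therefore asked for a selection of both parameters from the data.

The two parameters are of a different nature. The truncation point can be chosen after the experiment, whereas the sampling rate determines the experiment itself. To see what is at stake, call an integrable function $\lambda:\mathbb R\to[0,1]$ a *window* if it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Let $A=\int\lambda>0$, draw the $t_j$ independently with density $\lambda/A$, and put

$$f_n(t)=\frac An\sum_{j=1}^n y_j\,\frac{\sin\Omega(t-t_j)}{\pi(t-t_j)} .$$

The mean of $f_n$ is $P_\Omega(\lambda f)$, so for $f\in BL(\Omega)$

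$$\mathrm{MISE}(f_n)\le \frac{\Omega}{\pi n}\left(\sigma^2A^2+A\|f\|^2\right)+\|(1-\lambda)f\|^2. \tag{1.2}$$

A wide window dilutes the samples and a narrow one misses the tails. Neither mistake can be repaired afterwards.

We therefore allow feedback. A scheme is *sequential* if $t_j$ may depend on the earlier data and on a randomization independent of the noise. It has *one stage* if the instants do not depend on the data. Instants need not be taken in increasing order, so the signal must be available for repeated measurement.

The aim of this paper is to show that one round of feedback removes the whole asymptotic cost of not knowing the signal class.

* The estimate of Section 2 satisfies an oracle inequality with constant $1+o(1)$ for bounded signals of finite energy, band-limited or not (Theorem 1).
* For Gaussian noise it is asymptotically minimax, with the exact constant, on every nontrivial class of band-limited signals defined by a tail energy bound decreasing to zero. The bound needs no regularity, and the competitors are all sequential schemes (Theorems 2 and 3).
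* For Gaussian noise, no one-stage scheme attains even the minimax order on a whole interval of power-type classes (Theorem 4).

The theory of [1] was extended in [2], [3], [4], where the grid is fixed in advance. Recent work treats optimal recovery from exact samples [5] and confidence envelopes [6]. Sequential rules have been used to respond to high-frequency episodes [7], and to an unknown variance function on a bounded interval [8]. To our knowledge, neither a design adapting to the decay of the signal nor the exact minimax risk of the present problem was known.

Several of our tools are borrowed. Exact constants via Gaussian priors are due to Pinsker [9], and their adaptive attainment in a fixed experiment to Efromovich and Pinsker [10]. Allocation of measurements for a known class in the sequence model was studied by Belitser [11]. Theorem 1 is modelled on Stone's theorem on bandwidth selection [12]. The pilot is cheap because the energy of a signal is easier to detect than its shape is to estimate [13]. Our selection rule combines median-of-means comparisons [14] with a min-max criterion of the kind used in [15].

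## 2. The Estimators

Throughout, $n$ is large and

$$\ell=\lceil\ln n\rceil,\qquad q=2+\lfloor(\ln\ln n)^{1/3}\rfloor,\qquad m=\lfloor n/(40q)\rfloor,\qquad n'=n-40m .$$

A *plan* is a triple $a=(T,W,\lambda)$ with the following properties:

* $T=q\ell\,2^i\le n$ and $W=q^{-1}(1+1/q)^{j}\le n$ for some integers $i,j\ge0$;
* $\lambda$ takes values in $\{0,1/q,\dots,1\}$, vanishes outside $[-T,T)$, and is constant on each of the $2q^2$ cells $[kT/q^2,(k+1)T/q^2)$;
* $A=\int\lambda\ge T/(2q)$.

We use a low-pass filter of finite length. Let $X$ be a random variable with density proportional to $\operatorname{sinc}^{2\ell}x$. Its characteristic function $\psi$ vanishes outside $[-2\ell,2\ell]$. Put

$$K_a(t)=\psi(2\ell t/T)\,\frac{\sin Wt}{\pi t}.$$

This kernel is even and supported in $[-T,T]$. Its Fourier transform is

$$k_a(\omega)=P\{|\omega-2\ell X/T|\le W\}\in[0,1]. \tag{2.1}$$

To carry out the plan $a$, draw $n'$ independent instants with density $\lambda/A$ and form

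$$\hat f_a(t)=\frac A{n'}\sum_j y_jK_a(t-t_j). \tag{2.2}$$

The mean of $\hat f_a$ is $L_af=K_a*(\lambda f)$, and $\|L_a\|\le1$. Define

$$B(a)=\|f-L_af\|^2,\qquad V(a)=\frac{\sigma^2WA^2}{\pi n'},\qquad R(a)=B(a)+V(a).$$

Then $B(a)=\|f\|^2-\langle f,H_af\rangle$, where $H_a=L_a+L_a^*-L_a^*L_a$ has the symmetric kernel

$$H_a(s,t)=(\lambda(s)+\lambda(t))K_a(s-t)-\lambda(s)\lambda(t)(K_a*K_a)(s-t).$$

This kernel vanishes outside $[-2T,2T]^2$.

**First stage.** Take $2m$ samples at $t=0$ and set

$$\hat\sigma^2=\frac1{2m}\sum_{j=1}^m(y_{2j}-y_{2j-1})^2 .$$

Let $\hat V(a)$ be $V(a)$ with $\hat\sigma^2$ in place of $\sigma^2$. Take $38m$ further samples at independent instants with density

$$p(t)=\tfrac18(1+|t|)^{-5/4},$$

and arrange them in 19 pairs of groups of size $m$. From the $i$-th pair, with data $(t_j,y_j)$ and $(t'_k,y'_k)$, compute

$$U_i(a)=\frac1{m^2}\sum_{j,k=1}^m\frac{y_jy'_k\,H_a(t_j,t'_k)}{p(t_j)p(t'_k)} .$$

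Since $EU_i(a)=\|f\|^2-B(a)$, we estimate $R(a)-R(b)$ by

$$\Delta(a,b)=\operatorname*{median}_{1\le i\le19}\{U_i(b)-U_i(a)\}+\hat V(a)-\hat V(b).$$

Note that $\Delta(a,b)=-\Delta(b,a)$. Let $\hat a$ minimize $\max_b\Delta(a,b)$ over all plans, with ties broken by a fixed rule.

**Second stage.** Carry out the plan $\hat a$ with the remaining $n'$ samples, and let

$$\hat f=\hat f_{\hat a}. \tag{2.3}$$

The procedure has no input other than $n$.

## 3. Asymptotic Optimality

Fix $M,\omega_0>0$. In this section $f$ is any measurable function with $\|f\|\le M$ and $\sup|f|\le M$. Constants $c,C$ and all $o(1)$ terms depend only on $M$, $\omega_0$ and the noise distribution. The definition of a plan gives

$$V(a)\ge \frac{c\,WT^2}{q^2n}\ge\frac{c\,\ell^2}{qn}. \tag{3.1}$$

### A. Variance

**Lemma 1.** *Uniformly over plans,* $\mathrm{MISE}(\hat f_a)=(1+o(1))R(a)$.

*Proof.* The terms in (2.2) are i.i.d., so

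$$\mathrm{MISE}(\hat f_a)=B(a)+\frac1{n'}\Big[\|K_a\|^2\Big(\sigma^2A^2+A\int\lambda f^2\Big)-\|L_af\|^2\Big].$$

By (2.1), $\|K_a\|^2\le(2\pi)^{-1}\int k_a=W/\pi$. Also $2\ell/T\le2W$, and $X\to0$ in probability. Hence $k_a\to1$ uniformly on $|\omega|\le(1-\varepsilon)W$ for each $\varepsilon>0$, and $\|K_a\|^2=(1+o(1))W/\pi$.

The two terms of the bracket which contain $f$ are negligible, because $A\ge\ell/2$ and, by (3.1), $n'V(a)\to\infty$. ∎

### B. Bias

Our benchmark is

$$\rho_n(f)=\inf_{W\ge\omega_0,\ \lambda}\left\{\frac{\sigma^2W}{\pi n}\Big(\int\lambda+2\ell\Big)^2+\big(\|f-P_Wf\|+\|(1-\lambda)f\|\big)^2\right\}, \tag{3.2}$$

where $\lambda$ runs over all windows.

**Lemma 2.** $\min_aR(a)\le(1+o(1))\rho_n(f)$.

*Proof.* Taking $\lambda=0$ and $W=\omega_0$ shows that $\rho_n(f)\le C$. It therefore suffices to consider pairs $(W_0,\lambda_0)$ in (3.2) with $W_0(\int\lambda_0+2\ell)^2\le Cn$. Put

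$$\lambda_1=\min\left\{1,\ q^{-1}\big\lfloor(q+1)\max(\lambda_0,\mathbf 1_{[-\ell,\ell]})\big\rfloor\right\},\qquad A_1=\int\lambda_1 .$$

This is a window, and

$$1-\lambda_1\le(1+1/q)(1-\lambda_0),\qquad 2\ell\le A_1\le(1+1/q)\Big(\int\lambda_0+2\ell\Big).$$

Its nonzero values are at least $1/q$, so it vanishes for $|t|\ge qA_1$.

Let $T$ be the grid value in $[qA_1,2qA_1)$. On each cell, let $\lambda$ equal the supremum of $\lambda_1$ over that cell. By monotonicity,

$$A_1\le A\le A_1+2T/q^2\le(1+4/q)A_1 .$$

Let $W$ be the smallest grid value not below $W_0+6/q$. Then $W=(1+o(1))W_0$. Moreover $T=O(q\sqrt n)$ and $W=O(n/\ell^2)$, so $a=(T,W,\lambda)$ is a plan.

For $\ell\ge2$,

$$P\{|X|>3\}\le\frac{3^{1-2\ell}}{(2\ell-1)(\sin1)^{2\ell}}\le\frac1n .$$

Since $2\ell/T\le2/q$, this gives $k_a\ge1-1/n$ on $[-W_0,W_0]$. Writing $f-L_af=(f-K_a*f)+K_a*((1-\lambda)f)$, we obtain

$$B(a)^{1/2}\le\|f-P_{W_0}f\|+M/n+(1+1/q)\|(1-\lambda_0)f\| .$$

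The term $M/n$ is negligible because $\rho_n(f)\ge c\ell^2/n$. Finally, $n'/n\to1$. ∎

### C. MISE

For a plan $a=(T,W,\lambda)$ let $u_a=qT^{7/4}W^{1/2}/n$. By (3.1),

$$u_a/V(a)\le Cq^3T^{-1/4}W^{-1/2}=o(1). \tag{3.3}$$

The next lemma shows that $u_a$ measures the error of the pilot. Thus (3.3) is the reason why a small pilot suffices.

**Lemma 3.** *For any two plans,*

$$\operatorname{var}\big(U_1(a)-U_1(b)\big)\le C(u_a+u_b)\big(R(a)+R(b)\big).$$

*Proof.* Let $D=H_a-H_b$ and $\Sigma(t)=(\sigma^2+f^2(t))/(mp(t))$. The Hoeffding decomposition of a two-sample U-statistic bounds the variance by

$$2\int\Sigma\,(Df)^2+\iint\Sigma(s)\Sigma(t)D^2(s,t)\,ds\,dt. \tag{3.4}$$

For a plan $a=(T,W,\lambda)$ and $|t|\le2T$ we have $\Sigma(t)\le CqT^{5/4}/n\le Cu_a$, since $WT\ge1$. Hence $\Sigma\le C(u_a+u_b)$ on the support of $Df$. From $I-H_a=(I-L_a)^*(I-L_a)$ we get

$$\|Df\|\le2B(a)^{1/2}+2B(b)^{1/2}.$$

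This bounds the first term of (3.4) as required.

For the second term, the Hilbert–Schmidt norms satisfy

$$\|H_a\|_{HS}^2\le9\|L_a\|_{HS}^2\le9WA/\pi\le CWT .$$

So the second term is at most $C(u_a^2+u_b^2)$, and (3.3) completes the proof. ∎

**Lemma 4.** $ER(\hat a)\le(1+o(1))\min_aR(a)$.

*Proof.* Let $a_*$ minimize $R$, and write $R_*,V_*,u_*$ for the corresponding quantities. Fix $\varepsilon\in(0,1/4)$; constants may now depend on it. Put

$$Z(a)=\operatorname*{median}_i\{U_i(a_*)-U_i(a)\}-\big(B(a)-B(a_*)\big),$$

$$\zeta=\max_a\big(|Z(a)|-\varepsilon(R(a)+R_*)\big)_+ .$$

We first show that $E\zeta=o(R_*)$. The variable $Z(a)$ is the median of 19 independent centered variables with a common variance, say $s^2$. If $|Z(a)|>xs$, then at least ten of them exceed $xs$ in modulus. By Chebyshev's inequality this has probability at most $\binom{19}{10}x^{-20}$. Hence $E|Z(a)|^{18}\le Cs^{18}$. Using $(x-y)_+\le x^{18}/y^{17}$ for $x\ge0$, $y>0$, and Lemma 3, we find

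$$E\zeta\le C\sum_a\frac{u_a^9+u_*^9}{(R(a)+R_*)^8}\le C\sum_a\frac{u_a^9}{V(a)^8}+C\,\frac{u_*^9}{V_*^7}\sum_a\frac1{V(a)} .$$

Write $\lesssim$ for an inequality up to a factor $\ell^{o(1)}$. Fixed powers of $q$ are such factors. So is $(q+1)^{2q^2}$, which bounds the number of functions $\lambda$ for a given $T$. By (3.3),

$$u_a^9/V(a)^8\lesssim n^{-1}T^{-1/4}W^{-7/2}.$$

The grids of $T$ and $W$ are geometric, with $T\ge\ell$ and $W\ge1/q$. Together with (3.1), this gives

$$\sum_a\frac{u_a^9}{V(a)^8}\lesssim n^{-1}\ell^{-1/4},\qquad\sum_a\frac1{V(a)}\lesssim n .$$

The first bound applies in particular to the single term $a=a_*$. Consequently $E\zeta\lesssim\ell^{-1/4}(n^{-1}+V_*)$, which is $o(R_*)$ by (3.1).

Now let $\kappa=\hat\sigma^2/\sigma^2$ and $\bar\kappa=\max(\kappa,1)$. The variable $\kappa$ is an average of $m$ nonnegative i.i.d. variables with mean one, whose law does not depend on $f$. The law of large numbers in $L^1$ gives $E\bar\kappa\to1$. Chernoff's bound for the lower tail gives $P\{\kappa<1-\varepsilon\}\le e^{-cm}$. Every plan has $R(a)\le Cn^2$, so this event contributes $o(R_*)$ to $ER(\hat a)$.

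On the complementary event, every plan satisfies

$$\Delta(a,a_*)\ge(1-2\varepsilon)R(a)-(\bar\kappa+\varepsilon)R_*-\zeta. \tag{3.5}$$

By antisymmetry and $R(b)\ge R_*$, it follows that

$$\Delta(\hat a,a_*)\le\max_b\Delta(\hat a,b)\le\max_b\Delta(a_*,b)\le(\bar\kappa-1+3\varepsilon)R_*+\zeta .$$

Combining this with (3.5) at $a=\hat a$ yields

$$(1-2\varepsilon)R(\hat a)\le(2\bar\kappa-1+4\varepsilon)R_*+2\zeta .$$

Take expectations, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

The second stage uses fresh samples, so Lemma 1 applies conditionally on the pilot. Lemmas 1, 2 and 4 now give the following.

**Theorem 1.** *Let the noise be i.i.d. with mean zero and finite positive variance, and fix $M,\omega_0>0$. Uniformly over all $f$ with $\|f\|\le M$ and $\sup|f|\le M$, the estimate (2.3) satisfies*

$$\mathrm{MISE}(\hat f)\le(1+o(1))\min_a\mathrm{MISE}(\hat f_a)\le(1+o(1))\rho_n(f).$$

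## 4. Rate of Convergence

We next ask whether any other method can do better. For a finite nonincreasing function $\Psi$ on $[0,\infty)$ let

$$\mathcal C(\Omega,\Psi)=\Big\{f\in BL(\Omega):\ \int_{|t|>T}f^2\le\Psi(T)\ \text{ for all }T\ge0\Big\}.$$

**Assumption 1.** *The function $\Psi$ is finite, positive and nonincreasing, tends to zero, and satisfies*

$$\int_1^\infty T^{-2}\ln\Psi(T)\,dT>-\infty .$$

Positivity and the integral condition exclude only the class $\{0\}$. Indeed, every nonzero $f\in BL(\Omega)$ satisfies $\int(1+t^2)^{-1}\ln|f(t)|\,dt>-\infty$ [16, Ch. III]. Let

$$\Psi_f(T)=\int_{|t|>T}f^2 .$$

Jensen's inequality gives $\int_T^{T+1}\ln f^2\le\ln\Psi_f(T)$. Thus $\Psi_f$ satisfies Assumption 1, and a majorant of $\Psi_f$ is positive and satisfies the integral condition.

Let $\check\Psi$ be the supremum of the affine minorants of $\Psi$. It is continuous and convex, tends to zero, and satisfies $\check\Psi(T)\ge\Psi(2T)/2>0$. Using right derivatives, put

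$$v(t)=-\tfrac12\check\Psi'(|t|).$$

Then $v$ is positive and nonincreasing in $|t|$, and $\int_{|t|>T}v=\check\Psi(T)$. With $c_n=\sigma^2\Omega/(\pi n)$, define the level $\theta=\theta_n>0$ and the number $\Theta_n$ by

$$\int\Big(\frac1{\theta}-\frac1{v(t)}\Big)_+dt=\frac1{c_n},\qquad\Theta_n=\int\min\{v(t),\theta\}\,dt. \tag{4.1}$$

The first integral is continuous in $\theta$, decreases from $\infty$ to $0$, and is strictly decreasing while positive. Hence $\theta_n$ is well defined and tends to zero. It follows that $\Theta_n\to0$ and, since $v>0$, that $\theta_n=o(\Theta_n)$.

The associated window is

$$\lambda_n=(1-\theta/v)_+,\qquad A_n=\int\lambda_n=\theta/c_n .$$

Since $c_nA_n^2=\theta\int\lambda_n$, we have the identity

$$\Theta_n=c_nA_n^2+\int\min\{v,\theta^2/v\}. \tag{4.2}$$

### A. Upper bound

**Lemma 5.** *Under Assumption 1, $c_n\ell^2=o(\Theta_n)$, and every $f\in\mathcal C(\Omega,\Psi)$ satisfies*

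$$\|(1-\lambda_n)f\|^2\le\int\min\{v,\theta^2/v\}.$$

*Proof.* Where $v>2\theta$ we have $\lambda_n>1/2$. Hence $v(t)\le2\theta$ for $|t|>A_n$, and $\Theta_n\ge\check\Psi(A_n)/2$. With (4.2) this gives

$$\Theta_n\ge\max\{c_nA_n^2,\ \Psi(2A_n)/4\}.$$

Monotonicity and the integral condition imply $\ln\Psi(T)=o(T)$. So for any fixed $D$, either $A_n>D\ell$ and $\Theta_n\ge D^2c_n\ell^2$, or $\Theta_n\ge\Psi(2D\ell)/4=n^{-o(1)}$. This proves the first claim.

For all but countably many $x>0$, the convex function $2xT+\check\Psi(T)$ has a unique minimizer $T_x\ge0$. The set $\{v<x\}$ then agrees with $\{|t|>T_x\}$ up to a null set. By the definition of $\check\Psi$, the function $2xT+\Psi(T)$ has the same infimum. A minimizing sequence $T_j$ for the latter therefore satisfies $T_j\to T_x$ and $\Psi(T_j)\to\check\Psi(T_x)$. Since $\Psi_f\le\Psi$ and $\Psi_f$ is continuous,

$$\int_{\{v<x\}}f^2\le\check\Psi(T_x)=\int_{\{v<x\}}v .$$

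Integrate this inequality against $2\theta^2x^{-3}dx$ over $x>\theta$, and use

$$(1-\lambda_n)^2=\int_\theta^\infty\mathbf 1_{\{v<x\}}\,2\theta^2x^{-3}\,dx .$$

The second claim follows. ∎

Signals in $\mathcal C(\Omega,\Psi)$ satisfy $\|f\|^2\le\Psi(0)$ and $\sup f^2\le\Omega\Psi(0)/\pi$. Take $W=\omega_0=\Omega$ and $\lambda=\lambda_n$ in (3.2). By Lemma 5 and (4.2),

$$\rho_n(f)\le\big(\Theta_n^{1/2}+2\ell c_n^{1/2}\big)^2=(1+o(1))\Theta_n .$$

Theorem 1 now yields the next result.

**Theorem 2.** *Let the noise be as in Theorem 1. For every $\Omega>0$ and every $\Psi$ satisfying Assumption 1, the estimate (2.3) satisfies*

$$\sup_{f\in\mathcal C(\Omega,\Psi)}\mathrm{MISE}(\hat f)\le(1+o(1))\Theta_n .$$

### B. Lower bound

In the rest of this section the noise is Gaussian. The sinc functions decay too slowly to generate members of our classes, so we use the following substitute. Its proof is in the Appendix.

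**Lemma 6.** *Let $\Psi$ satisfy Assumption 1, let $0<\varepsilon\le1/4$, and put $h=\pi/((1-\varepsilon)\Omega)$. There is $\varphi\in BL(\Omega)$ whose translates $\varphi_k=\varphi(\cdot-kh)$ satisfy*

$$\Big\|\sum_k\xi_k\varphi_k\Big\|^2\le\sum_k\xi_k^2,\qquad\|\varphi\|^2\ge1-2\varepsilon,\qquad\sum_k\varphi_k^2(t)\le\frac1h ,$$

*and such that $\varphi^2(t)\le Ct^{-2}\Psi(|t|/\varepsilon)$ for some constant $C$.*

Let $J$ be a finite set of integers, and consider the random signal

$$f=\sum_{k\in J}\xi_k\varphi_k,\qquad\xi_k\sim N(0,\gamma_k)\ \text{ independent},\quad\gamma_k>0 .$$

For a sequential scheme applied to this signal, put $I_k=\sigma^{-2}E\sum_j\varphi_k^2(t_j)$. By Lemma 6,

$$\sum_kI_k\le\frac n{h\sigma^2}. \tag{4.3}$$

**Lemma 7.** *Let $b\ge\sum_{J}\gamma_k$. Let $\mathcal E$ be an event determined by $(\xi_k)$, up to independent randomness, on which $\|f\|^2\le b$ and $f$ belongs to a class $\mathcal C$. Then, for every estimate $\tilde f$ and all numbers $x_k\ge0$,*

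$$\sup_{\mathcal C}\mathrm{MISE}(\tilde f)\ge\sum_{k\in J}\Big[2(1-2\varepsilon)x_k-\frac{x_k^2}{\gamma_k}-x_k^2I_k\Big]-6b\,P(\mathcal E^c)^{1/2}.$$

*Proof.* The rule choosing the instants contributes to the likelihood only a factor free of $\xi$. Hence the posterior law of $\xi$ is Gaussian, with a covariance matrix $\Gamma$ given by

$$(\Gamma^{-1})_{kl}=\frac{\delta_{kl}}{\gamma_k}+\frac1{\sigma^2}\sum_j\varphi_k(t_j)\varphi_l(t_j).$$

Let $G$ be the Gram matrix of the $\varphi_k$, so that $0\le G\le I$. Every estimate has Bayes risk at least $E\operatorname{tr}(G\Gamma)$. Let $Y=\operatorname{diag}(x_k)$. Expanding $\operatorname{tr}[G(Y-\Gamma)\Gamma^{-1}(Y-\Gamma)]\ge0$ and using $G\le I$, we get

$$\operatorname{tr}(G\Gamma)\ge2\operatorname{tr}(GY)-\operatorname{tr}(Y\Gamma^{-1}Y).$$

The expectation of the right side is at least the sum in the lemma.

Apply this to the projection of $\tilde f$ onto the ball of radius $\sqrt b$. On $\mathcal E$ the projection does not increase the loss, so $\mathcal E$ contributes at most $\sup_{\mathcal C}\mathrm{MISE}(\tilde f)$ to the Bayes risk. Since $E\|f\|^4\le3b^2$, the complement contributes at most

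$$2bP(\mathcal E^c)+2\sqrt3\,bP(\mathcal E^c)^{1/2}\le6bP(\mathcal E^c)^{1/2}. \qquad ∎$$

**Theorem 3.** *Let the noise be Gaussian, let $\Omega>0$, and let $\Psi$ satisfy Assumption 1. Then*

$$\inf\ \sup_{f\in\mathcal C(\Omega,\Psi)}\mathrm{MISE}(\tilde f)=(1+o(1))\Theta_n .$$

*The infimum is over all sequential schemes with $n$ samples and all estimates $\tilde f$, both of which may depend on $\Omega$, $\Psi$ and $\sigma$. It is attained asymptotically by (2.3), which depends on none of them.*

*Proof.* In view of Theorem 2, only the lower bound is needed. Fix $\varepsilon\in(0,1/4]$ and take $\varphi$ from Lemma 6. Constants may depend on $\varepsilon$, $\Omega$ and $\Psi$.

*The prior.* Put $\beta=(1+\varepsilon)/(1-\varepsilon)^2$ and

$$w(t)=\min\{v(\beta t),\theta/\varepsilon\}\,\mathbf 1_{\{|t|\le T_1\}} .$$

Here $T_1=T_1(n)$ is so large that $\int\min(w,\theta)\ge(1-\varepsilon)\Theta_n/\beta$. Note that $\int w\le\Theta_n/\varepsilon$. Let

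$$J=\{k:|kh|\le T_1\},\qquad\gamma_k=hw(kh),\qquad\xi_k=\gamma_k^{1/2}\eta_k,$$

where $(\eta_k)_{k\in\mathbb Z}$ are independent standard normal variables. Set $b=3\Theta_n/\varepsilon$. For large $n$ we have $\sum\gamma_k\le\int w+h\theta/\varepsilon\le b$.

Let $S(T)=h\sum_{|kh|\le T}\eta_k^2$. By the strong law of large numbers there is $T_0\ge1$, independent of $n$, for which the event

$$\mathcal E=\{|S(T)-2T|\le2\varepsilon T\ \text{ for all }T\ge T_0\}$$

has $P(\mathcal E^c)\le\varepsilon^4$.

*Membership in the class.* Let $2d_x$ be the length of the interval $\{w>x\}$. On $\mathcal E$, for $T\ge T_0$ and $T'=T(1-\varepsilon)/(1+\varepsilon)$,

$$\sum_{|kh|>T}\xi_k^2\le\int_0^\infty\big(S(d_x)-S(T)\big)_+dx\le(1+\varepsilon)\int_{|t|>T'}w\le(1-\varepsilon)^2\,\Psi\Big(\frac T{1-\varepsilon}\Big). \tag{4.4}$$

The last step uses $\int_{|t|>T'}w\le\beta^{-1}\check\Psi(\beta T')$. The second inequality in (4.4), taken at $T=T_0$, also gives for large $n$

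$$\|f\|^2\le\sum\xi_k^2\le\frac\theta\varepsilon S(T_0)+(1+\varepsilon)\frac{\Theta_n}\varepsilon\le b .$$

Since $b\to0$, the constraint $\Psi_f(T)\le\Psi(T)$ holds for all $T\le T_0/(1-\varepsilon)$ once $n$ is large.

For larger $T$, split the series for $f$ at $|kh|=(1-\varepsilon)T$. By (4.4), the outer part has norm at most $(1-\varepsilon)\Psi(T)^{1/2}$. The inner part has at most $CT$ terms, and Lemma 6 gives $\int_{|t|>\varepsilon T}\varphi^2\le C\Psi(T)/T$. By the Cauchy–Schwarz inequality, its norm on $\{|t|>T\}$ is at most $C(b\Psi(T))^{1/2}$. For large $n$ this is at most $\varepsilon\Psi(T)^{1/2}$, uniformly in $T$. Thus $f\in\mathcal C(\Omega,\Psi)$ on $\mathcal E$.

*The risk.* Apply Lemma 7 with $x_k=h\min\{w(kh),\theta\}$. The functions to be summed below have total variation $O(\theta)$. Their Riemann sums therefore differ from their integrals by $O(\theta)=o(\Theta_n)$. Hence

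$$\sum x_k\ge(1-\varepsilon)\Theta_n/\beta-o(\Theta_n).$$

On the support of $w$, the function $\min(w,\theta)^2/w$ is bounded by $\min(v,\theta^2/v)+\varepsilon\min(v,\theta)$ evaluated at $\beta t$. So

$$\sum x_k^2/\gamma_k\le\int\min\{v,\theta^2/v\}+\varepsilon\Theta_n+o(\Theta_n).$$

Finally, (4.3) gives, whatever the scheme,

$$\sum x_k^2I_k\le h\theta^2n/\sigma^2=c_nA_n^2/(1-\varepsilon).$$

By (4.2), the maximal risk is at least

$$\Big[\frac{2(1-2\varepsilon)(1-\varepsilon)}\beta-\frac1{1-\varepsilon}-19\varepsilon-o(1)\Big]\Theta_n .$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

Choosing $\Psi=\Psi_f$ gives a statement about individual signals.

**Corollary 1.** *Let the noise be Gaussian and $0\ne f\in BL(\Omega)$. The MISE of (2.3) at $f$ is at most $1+o(1)$ times the sequential minimax risk over the signals in $BL(\Omega)$ whose tail energies do not exceed those of $f$.*

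For regular tails, $\Theta_n$ has a closed form. The computation is in the Appendix.

**Corollary 2.** *Let $Q>0$. If $\Psi(T)=Q(1+T)^{-2s}$ with $s>0$, then*

$$\Theta_n\sim(2s+1)\,Q^{1/(s+1)}\left(\frac{(2s+1)\sigma^2\Omega}{s(s+1)\pi n}\right)^{s/(s+1)} .$$

*If $\Psi(T)=Q\exp(-aT^\alpha)$ with $a>0$ and $0<\alpha<1$, then*

$$\Theta_n\sim\frac{4\sigma^2\Omega}{\pi n}\Big(\frac{\ln n}a\Big)^{2/\alpha}.$$

### C. One-stage schemes

If $\Psi$ and $\Omega$ are known, feedback is unnecessary: by (1.2) and Lemma 5, the window $\lambda_n$ attains $\Theta_n$ asymptotically in one stage. If $\Psi$ is unknown, feedback cannot be dispensed with.

Fix $Q,\Omega,\sigma$ and $0<s_1<s_2$. For a one-stage scheme, deterministic or random, let $r_n(s)$ be the smallest maximal MISE over $\mathcal C(\Omega,Q(1+T)^{-2s})$. The estimate may depend on $s$, but the scheme may not.

**Theorem 4.** *Let the noise be Gaussian.*

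*(a) For every $\delta>0$ there is $c>0$ such that, for all large $n$ and every one-stage scheme,*

$$r_n(s)\ge c\,(\ln n/n)^{s/(s+1)}$$

*for all $s\in[s_1,s_2]$ outside a set of Lebesgue measure at most $\delta$.*

*(b) There is $\delta>0$ such that, for all large $n$ and every uniform grid $t_j=(j-\frac{n+1}2)\tau$ with a fixed step $\tau>0$,*

$$\max_{i=1,2}\ n^{s_i/(s_i+1)}\,r_n(s_i)\ge n^\delta .$$

*Proof.* Take $\varphi$ from Lemma 6 with $\varepsilon=1/4$ and $\Psi(T)=e^{-\sqrt T}$, so that $\varphi$ decays faster than any power. For a one-stage scheme the numbers $I_k$ do not depend on the prior, and we define them for all $k\in\mathbb Z$. Put

$$J_T=\{k:T<|kh|\le2T\},\qquad I(T)=\sum_{k\in J_T}I_k .$$

We claim that there are $c_1,c_2>0$ such that, for all large $T$ and all $s\in[s_1,s_2]$,

$$I(T)\le c_1T^{2s+2}\quad\Longrightarrow\quad r_n(s)\ge c_2T^{-2s}. \tag{4.5}$$

To see this, use Lemma 7 with

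$$J=J_T,\qquad\gamma_k=\gamma=c_0T^{-2s-1},\qquad b=2\gamma|J|,\qquad\mathcal E=\Big\{\sum\xi_k^2\le b\Big\}.$$

Then $|J|\asymp T$ and $P(\mathcal E^c)\le2/|J|$. On $\mathcal E$ we have $\Psi_f(T')\le b\le Cc_0T^{-2s}$ for $T'\le4T$. For $T'>4T$,

$$\Psi_f(T')\le|J|\,b\int_{|t|>T'/2}\varphi^2\le Cc_0\,(T')^{-2s_2}.$$

So $f$ belongs to the class if $c_0$ is small. If $I(T)\le|J|/\gamma$, the choice $x_k=\gamma/4$ gives $r_n(s)\ge|J|\gamma/16$ for large $T$. This proves (4.5).

(a) By (4.3), $\int_0^\infty I(T)\,dT/T\le Cn$. Put $T(s)=D(n/\ln n)^{1/(2s+2)}$, where $D\ge1$. Since $|d\ln T(s)/ds|\ge c\ln n$ on $[s_1,s_2]$,

$$\int_{s_1}^{s_2}I(T(s))\,ds\le Cn/\ln n .$$

By Markov's inequality, the hypothesis of (4.5) fails at $T=T(s)$ only on a set of measure at most $C/(c_1D^2)$. Choose $D$ to make this at most $\delta$.

(b) Fix $\alpha$ strictly between $1/(2s_2+2)$ and $1/(2s_1+2)$.

If $n\tau\le n^\alpha$, take $T=n^\alpha$. All instants are then at distance at least $T/2$ from the points $kh$, $k\in J_T$. Hence $I(T)\to0$, and (4.5) gives $r_n(s_1)\ge c_2n^{-2s_1\alpha}$. This exponent satisfies $2s_1\alpha<s_1/(s_1+1)$.

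If $n\tau>n^\alpha$, use the bound $\sum_{k\in J_T}\varphi_k^2(t)\le C\min(1,T^2/t^2)$. It gives

$$I(T)\le C(1+T/\tau)\le CTn^{1-\alpha}.$$

So (4.5) applies with $s=s_2$ and $T$ a large multiple of $n^{(1-\alpha)/(2s_2+1)}$. The resulting exponent $2s_2(1-\alpha)/(2s_2+1)$ is smaller than $s_2/(s_2+1)$. ∎

The logarithm in (a) is of the correct order. Draw the instants with density $p_1$ proportional to $(1+|t|)^{-1}$ on $[-n,n]$, and use the estimate

$$\frac1n\sum_{|t_j|\le T}\frac{y_j}{p_1(t_j)}\,\frac{\sin\Omega(t-t_j)}{\pi(t-t_j)} .$$

As in (1.2), its MISE is $O(T^{-2s}+T^2\ln n/n)$. With $T=(n/\ln n)^{1/(2s+2)}$ this is $O((\ln n/n)^{s/(s+1)})$.

## 5. Examples

**Power tails.** If $f\in BL(\Omega)$ and $f(t)=O(|t|^{-r-1})$ with $r\ge0$, then Theorem 2 and Corollary 2 apply with $s=r+1/2$. The estimate (2.3) thus attains the rate $n^{-(2r+1)/(2r+3)}$ of [1] without knowing $r$. It likewise attains the rate $(\ln n)^{2/\alpha}/n$ obtained there for stretched exponential decay.

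For $\Psi(T)=Q(1+T)^{-2s}$ the window $\lambda_n$ is not flat. It has the limiting shape

$$\big(1-|t/T_n|^{2s+1}\big)_+,\qquad T_n\asymp n^{1/(2s+2)} .$$

**The test signal of [1].** This is a multiple of $\cos^2(t/2)/(\pi^2-t^2)^2$. It was treated there with $r=2$, which gives the rate $n^{-5/7}$. The signal is in fact $O(t^{-4})$, so (2.3) automatically achieves $O(n^{-7/9})$.

**Signals that are not band-limited.** For every bounded $f\in L^2(\mathbb R)$ we have $\rho_n(f)\to0$, so (2.3) is consistent. Suppose in addition that $\Psi_f(T)=O(T^{-2s})$ and $\|f-P_Wf\|^2=O(W^{-2\nu})$ for some $s,\nu>0$. Taking $\lambda=\mathbf 1_{[-T,T]}$ in (3.2) and optimizing over $T$ and $W$ gives

$$\mathrm{MISE}(\hat f)=O\big(n^{-1/(1+1/s+1/(2\nu))}\big).$$

We claim no matching lower bound in this case.

## 6. Concluding Remarks

We have shown that the sampling density, the observation window and the bandwidth of the filter can all be learned from a vanishing fraction of the samples. On every tail class satisfying Assumption 1, with Gaussian noise, the resulting estimate is asymptotically as good as any sequential method that knows the class. Further rounds of feedback therefore bring no first-order gain on these classes. On the other hand, Theorem 4(b) shows that selecting only the truncation point, on a grid fixed beforehand, loses a power of $n$.

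The results have the following limits.

* They are asymptotic. The parameter $q$ grows very slowly, and the constants in Section 2 were chosen for a short proof. We make no claim about small samples.
* The noise is independent, whereas [1] needs only uncorrelated noise.
* The lower bounds concern classes defined by tail energy. They do not apply to smaller classes, such as those defined in [1] through the regularity of the spectrum.
* The second stage revisits the time axis. We have not studied the best performance of a sampler that must move forward in time.

## Appendix

### Proof of Lemma 6

We use Ingham's construction [17]. Let

$$\chi(t)=\tfrac12\ln^+\big(1/\Psi(t/\varepsilon)\big),\qquad b_j=\inf\{t\ge1:\chi(t)\ge j\}.$$

The function $\chi$ is nondecreasing, and

$$\sum_{j\ge1}\frac1{b_j}=\int_1^\infty\frac{\lfloor\chi(t)\rfloor}{t^2}\,dt<\infty .$$

Choose $j_0$ with $e\sum_{j\ge j_0}1/b_j\le\varepsilon\Omega$, and put

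$$g(t)=\prod_{j\ge j_0}\operatorname{sinc}(et/b_j).$$

This is the characteristic function of a symmetric probability measure $\mu$ on $[-\varepsilon\Omega,\varepsilon\Omega]$. For $|t|\ge1$, each factor with $j\le\chi(|t|)$ has modulus at most $1/e$. Hence $|g(t)|\le e^{j_0-\chi(|t|)}$ there, and $g^2(t)\le C\Psi(|t|/\varepsilon)$ for all $t$.

Define

$$\varphi(t)=h^{-1/2}g(t)\operatorname{sinc}(\pi t/h).$$

The decay bound follows at once. Since $|g|\le1$ and $\sum_k\operatorname{sinc}^2(x-k\pi)=1$, we also have $\sum_k\varphi_k^2\le1/h$.

The Fourier transform of $\varphi$ is $h^{1/2}\Phi$, where $\Phi=\mathbf 1_{[-\pi/h,\pi/h]}*\mu$. The function $\Phi$ vanishes outside $[-\Omega,\Omega]$ and equals one on $|\omega|\le(1-2\varepsilon)\Omega$. Thus $\varphi\in BL(\Omega)$ and $\|\varphi\|^2\ge1-2\varepsilon$.

Finally, $0\le\Phi\le1$ and $\sum_j\Phi(\omega+2\pi j/h)=1$ almost everywhere. By Plancherel's formula,

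$$\Big\|\sum_k\xi_k\varphi_k\Big\|^2=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\Big|\sum_k\xi_ke^{-ikh\omega}\Big|^2\sum_j\Phi^2(\omega+2\pi j/h)\,d\omega\le\sum_k\xi_k^2 . \qquad ∎$$

### Proof of Corollary 2

Both functions $\Psi$ are convex and satisfy Assumption 1, so $v(t)=-\Psi'(|t|)/2$. Define $T_n>0$ by $v(T_n)=\theta_n$. Then $T_n\to\infty$, and

$$\Theta_n=2\theta_nT_n+\Psi(T_n),\qquad\theta_n=c_nA_n,\qquad A_n=2T_n\int_0^1\Big(1-\frac{v(T_n)}{v(uT_n)}\Big)du .$$

In the first case the ratio under the integral tends to $u^{2s+1}$. Hence $A_n\sim(2s+1)T_n/(s+1)$, while $\theta_n\sim sQT_n^{-2s-1}$. It follows that

$$T_n^{2s+2}\sim\frac{s(s+1)Q}{(2s+1)c_n},\qquad\Theta_n\sim(2s+1)QT_n^{-2s},$$

which is the first formula.

In the second case the ratio tends to zero, so $A_n\sim2T_n$ and $\theta_n\sim2c_nT_n$. Taking logarithms gives $aT_n^\alpha\sim\ln n$. Moreover,

$$\Psi(T_n)=\frac{2\theta_nT_n^{1-\alpha}}{a\alpha}=o(\theta_nT_n).$$

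Therefore $\Theta_n\sim4c_nT_n^2$, which is the second formula. ∎
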